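# Noise Traps in Finite-time Stable Pose Estimation, and a Sharp Robustness Criterion for Isotropic Second-order Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time stable estimators are widely held to tolerate noise better than exponentially stable ones. This work shows that the comparison can reverse for almost global convergence. For the finite-time stable pose estimator (FTS-PE) of Hashkavaei et al., with any gains, a smooth gyro error of arbitrarily small amplitude, fixed in advance, holds an open set of initial estimates near a 180° attitude error forever. The same happens for every continuous, isotropic, homogeneous finite-time law of second order. Homogeneity is then dropped, and noise is allowed in the point cloud, the gyro and the rate supplied to the law. For Wahba weights $k_1>k_2>k_3>0$, a continuous isotropic second-order law that is both finite-time stable (with settling time continuous at the equilibrium) and almost globally robust exists if and only if $k_1<k_2+2k_3$. A law with a logarithmic gain has both properties throughout this range. The trapping signals are specially constructed, and the trapped sets may be small.

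**Keywords:** finite-time stability, pose estimation, point cloud sensors, almost global input-to-state stability, dither, Lie semigroups.

## 1 Introduction

A vehicle without satellite positioning must recover its pose from onboard sensors such as depth cameras and rate gyros. Since $\mathrm{SO}(3)$ is not contractible, a continuous estimator evolving on it converges at best almost globally (Bhat and Bernstein, 2000a). Estimators built on Wahba's cost, such as those of Mahony et al. (2008) and Izadi and Sanyal (2016), have three unwanted equilibria, each a half-turn from the true attitude. The value of an almost global guarantee depends on whether these equilibria stay harmless under noise.

Noise tailored to the initial state can defeat even discontinuous feedback (Mayhew and Teel, 2011). The appropriate question is that of Angeli (2004): for each fixed small signal, do almost all initial states end up near the target? Angeli and Praly (2011) proved that they do for smooth gradient-like systems whose unwanted equilibria are isolated and exponentially unstable. Vasconcelos et al. (2011) obtained a result of this kind for a smooth attitude observer.

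Finite-time designs use non-Lipschitz terms to speed up convergence and reduce the local effect of disturbances (Bhat and Bernstein, 2000b, 2005). Geometric versions were given by Bohn and Sanyal (2016) and Hamrah et al. (2021). Hashkavaei et al. (2026) extended them to point cloud measurements and stated almost global robustness to velocity noise. The theorem of Angeli and Praly does not apply to these designs. The gradient of Wahba's cost vanishes at each half-turn, so the singularity placed at the true attitude is repeated there.

This work determines what those singularities do. The second-order laws considered drive the velocity correction using only that correction and the measured gradient. They are isotropic, as laws built from scalar gains and norms are. The results are as follows.

1. Gyro noise alone traps the FTS-PE at any of the three half-turns, for all gains, exponents and weights (Theorem 1). This disproves Corollary 1 of Hashkavaei et al. (2026).
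2. Gyro noise alone traps every continuous isotropic homogeneous finite-time law at two of the half-turns, for all weights (Theorem 2).
3. A continuous isotropic law that is finite-time stable and almost globally robust, in the senses of Section 3.3, exists exactly when $k_1<k_2+2k_3$ (Theorem 3). The necessity proof uses noise in the point cloud and in the rate supplied to the law.

The proofs draw on the smoothing of a nonlinearity by dither (Zames and Shneydor, 1976), vibrational stabilization (Meerkov, 1980), and the semigroup theory of San Martin and Tonelli (1995). The new point is that finite-time convergence forces the smoothed gains to be unbounded, which lets vibrational stabilization work at arbitrarily small amplitude. Related failures of noisy subgradient methods on specially constructed functions were found by Li (2026) and Li and Hu (2026).

Section 2 fixes notation, and Section 3 gives the measurement models and definitions. Section 4 develops the averaging and semigroup tools. Sections 5 to 7 prove the three theorems, and Section 8 concludes.

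## 2 Mathematical Preliminaries

For $x\in\mathbb R^3$, let $x^\times$ be the cross product matrix, and let $\operatorname{vex}$ be the inverse of $x\mapsto x^\times$. The standard basis is $e_1,e_2,e_3$, and $\mathrm{Sym}$ denotes the symmetric $3\times3$ matrices. For $M\in\mathbb R^{3\times3}$, put
$$\operatorname{sk}(M)=\operatorname{vex}(M-M^{\mathsf T}),\qquad \mathcal H(M)=(\operatorname{tr}M)I-M^{\mathsf T}.$$
Then $\operatorname{sk}(Mx^\times)=\mathcal H(M)x$, and $\mathcal H$ restricts to a linear automorphism of $\mathrm{Sym}$.

For $0<\beta<1$, the map $z(x)=|x|^{\beta-1}x$ is a monotone homeomorphism of $\mathbb R^3$. For $x\ne0$,
$$Dz(x)=|x|^{\beta-1}\Big(I-(1-\beta)\frac{xx^{\mathsf T}}{|x|^2}\Big),\qquad |z(x')-z(x)|\le C|x|^{\beta-1}|x'-x|. \tag{1}$$

Solutions are understood in the sense of Carathéodory and need not be unique. Null sets in $\mathrm{SO}(3)\times\mathbb R^3$ refer to the product of Haar and Lebesgue measure.

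## 3 Navigation using Noisy Point Cloud Data

### 3.1 Pose Measurement Model

Let $(R,\mathbf b)$ be the true pose, $(\hat R,\hat{\mathbf b})$ its estimate, and $Q=R\hat R^{\mathsf T}$ the attitude error. Known points $q_j$, not all coplanar, have body-frame positions $\mathbf a_j=R^{\mathsf T}(q_j-\mathbf b)$. These are measured with errors $\wp_j$. A bar denotes the mean over $j$.

Let the columns of $D$ and $E^m$ be the pairwise differences of the known and measured points. Following Hashkavaei et al. (2026), take
$$W=D^{\mathsf T}(DD^{\mathsf T})^{-1}K(DD^{\mathsf T})^{-1}D,\qquad K=\operatorname{diag}(k_1,k_2,k_3),\quad k_1>k_2>k_3>0.$$
Then $DW(E^m)^{\mathsf T}\hat R^{\mathsf T}=(K+N)Q$, where $N$ is linear in the errors and independent of the estimate. Every $N$ occurs, by the choice $\wp_j=R^{\mathsf T}N^{\mathsf T}K^{-1}(q_j-\bar q)$.

Wahba's cost $U=\operatorname{tr}(K-KQ)$ has gradient $s=\operatorname{sk}(KQ)$, which is measured as $s^m=\operatorname{sk}((K+N)Q)$. Write $H(Q)=\mathcal H(KQ)$. The zeros of $s$ are $Q_0=I$ and the half-turns $Q_i=2e_ie_i^{\mathsf T}-I$. The Hessians $H_i=H(Q_i)$ are
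$$\begin{aligned}
H_0&=\operatorname{diag}(k_2+k_3,\ k_1+k_3,\ k_1+k_2),\\
H_1&=\operatorname{diag}(-k_2-k_3,\ k_1-k_3,\ k_1-k_2),\\
H_2&=\operatorname{diag}(k_2-k_3,\ -k_1-k_3,\ k_2-k_1),\\
H_3&=\operatorname{diag}(k_3-k_2,\ k_3-k_1,\ -k_1-k_2).
\end{aligned}\tag{2}$$

### 3.2 Velocities Measurement Model

The gyro reads $\Omega^m=\Omega+\delta_\Omega$. The estimate follows $\dot{\hat R}=\hat R(\Omega^m-\hat R^{\mathsf T}\omega)^\times$, where the correction $\omega$ is a state of the estimator. With $d=-R\delta_\Omega$, this gives
$$\dot Q=Q\omega^\times+d^\times Q. \tag{3}$$

An *isotropic second-order law*, or simply an isotropic law, is an equation
$$\dot\omega=F(s^m,\omega+n), \tag{4}$$
where $F$ is continuous and $F(Os,O\omega)=OF(s,\omega)$ for all $O\in\mathrm O(3)$. The signal $n$ is an error in the rate supplied to the law. In an estimator it is an error in reading the stored correction. When (3)–(4) describe an inertia-compensated attitude controller, it is the gyro error.

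### 3.3 Stability, Robustness and Noise Traps

The noise $(N,d,n)$ is a measurable function of time alone.

A law is *finite-time stable* if, without noise, $(I,0)$ is Lyapunov stable and all nearby solutions reach it within a time that tends to zero with the initial error. This is the property given by an inequality $\dot V\le-cV^{1/p}$ with $p>1$.

A law is *almost globally robust* if every neighborhood $\mathcal N$ of $(I,0)$ admits an $\epsilon>0$ with the following property. For each noise signal bounded by $\epsilon$, all solutions from almost every initial state eventually remain in $\mathcal N$. The exceptional null set may depend on the signal.

A law has a *noise trap* at $Q_i$, $i\ne0$, if for every $\epsilon>0$ there are a smooth periodic signal bounded by $\epsilon$ and a nonempty open set of initial states whose solutions all stay within $\epsilon$ of $(Q_i,0)$ for $t\ge0$. We also require this to persist under all uniformly small measurable perturbations of the signal. A trap rules out almost global robustness.

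## 4 Preliminary Concepts for Robustness Analysis

### 4.1 Useful Prior Results

Let $\mathcal B$ be a closed coordinate ball inside a bounded open set $\mathcal O$. A field $f(t,p)$ on $[0,T]$ *confines* $\mathcal B$ in $\mathcal O$ if every solution from $\mathcal B$ stays in $\mathcal O$ and ends in the interior of $\mathcal B$.

**Lemma 1.** *Let $f,f_1,f_2,\dots$ be measurable in $t$, uniformly bounded, and equicontinuous in $p$ on $[0,T]\times\overline{\mathcal O}$. Suppose $\int_0^t(f_j-f)(t',p)\,dt'\to0$ for all $t,p$. If $f$ confines $\mathcal B$ in $\mathcal O$, then so does $f_j$ for large $j$.*

**Proof.** Otherwise take offending solutions, stopped when they reach $\partial\mathcal O$. By the Arzelà–Ascoli theorem, a subsequence converges to an offending solution of $f$. ∎

Two standard consequences will be used. First, consider an averaged field $\int f(t,p,u)\,\mu_t(du)$, with $f$ continuous and $u$ in a ball about zero. By the chattering lemma, it is such a limit of fields $f(t,p,u_j(t))$. The $u_j$ can be taken smooth, in the same ball, and zero near $0$ and $T$. Thus confinement by an averaged field implies confinement by an actual signal.

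Second, repeating a confining signal periodically keeps all solutions from $\mathcal B$ in $\mathcal O$ forever. By Lemma 1, this survives uniformly small perturbations of the signal.

**Lemma 2.** *Let $G$ be $\mathrm{SL}(6,\mathbb R)$ or the group $\mathrm{Sp}(6,\mathbb R)$ of $6\times6$ symplectic matrices, and let $\mathcal S\subset G$ be a semigroup.*

*(i) If $\mathcal S$ contains $e^{tX}$, $t\ge0$, for a set of $X$ that generates the Lie algebra of $G$, then $\mathcal S$ has nonempty interior.*

*(ii) If $\mathcal S$ has nonempty interior and is transitive on the lines through the origin of $\mathbb R^6$, then $\mathcal S=G$.*

Part (i) is due to Jurdjevic and Sussmann (1972). Part (ii) is a case of a theorem of San Martin and Tonelli (1995): in a connected noncompact simple Lie group with finite center, a proper semigroup with nonempty interior is not transitive on any nontrivial flag manifold.

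### 4.2 Effective Gains under Noise

An isotropic $F$ is odd, and $F(s,\omega)$ is parallel to a vector $e$ whenever $s$ and $\omega$ are. For a smooth, even, compactly supported probability density $\mu$ on $\mathbb R^6$, define
$$F_\mu(s,\omega)=\int F(s+\sigma,\omega+n)\,\mu(\sigma,n)\,d\sigma\,dn,\qquad A_\mu=-\partial_sF_\mu(0),\quad B_\mu=-\partial_\omega F_\mu(0).$$
The map $F_\mu$ is smooth and odd. If $\mu$ is $\mathrm O(3)$-invariant, then $(A_\mu,B_\mu)=(aI,bI)$. Let $\mathcal J_\epsilon$ be the convex set of pairs $(a,b)$ obtained from invariant densities supported in the open $\epsilon$-ball.

**Lemma 3.** *Let $F$ be a finite-time stable isotropic law, and let $\epsilon>0$. Then:*

*(i) $s\cdot F(s,0)<0$ for small $s\neq0$;*

*(ii) $\mathcal J_\epsilon$ contains a point with $a>0$, and a point $(a_0,b_0)$ with $b_0>0$;*

*(iii) $\theta(w)=\sup_{\mathcal J_\epsilon}(a-wb)$ is finite for at most one real $w$.*

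**Proof.** Put $h=k_2+k_3$. The noise-free system has solutions with $Q=\exp(\phi e_1^\times)$, $s=re_1$, $r=h\sin\phi$ and $\omega\parallel e_1$. While $r>0$, write $\omega=-wre_1$ and $f(r,w)=e_1\cdot F(re_1,-wre_1)$. Then
$$\dot r=-h\cos\phi\;wr,\qquad \dot w=-f(r,w)/r+h\cos\phi\;w^2. \tag{5}$$

For small $r>0$ we have $f(r,0)\ne0$, since there is no other equilibrium near $(I,0)$. If $f(r,0)$ were positive, the inequality $w\le0$ would persist and $r$ could not decrease. This proves (i).

Averaging a test density over $\mathrm O(3)$ does not change its pairing with $\operatorname{div}_sF$ or $\operatorname{div}_\omega F$. Hence, when $\theta(w)$ is finite,
$$\operatorname{div}_sF-w\operatorname{div}_\omega F\ge-3\theta(w)$$
in the sense of distributions on the $\epsilon$-ball. Mollify, apply the divergence theorem to $s\mapsto F(s,-ws)$ on $|s|\le r$, and pass to the limit. Since this field is radial,
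$$f(r,w)\ge-\theta(w)\,r\qquad\text{whenever } r\sqrt{1+w^2}<\epsilon. \tag{6}$$
Together with (i), this gives $\theta(0)>0$, so some $a$ is positive.

Suppose $\theta$ is finite at $w_1<w_2$. By convexity it is bounded above on $[w_1,w_2]$. By (5)–(6), a solution starting at $w=w_1$ needs a time bounded below, independently of the small initial $r$, to reach $w_2$. Until then $r$ decays at most exponentially. This contradicts finite-time stability and proves (iii).

Finally, suppose $b\le0$ throughout $\mathcal J_\epsilon$. Then $\operatorname{div}_\omega F\ge0$ near zero, so the flows obtained by mollifying $F$ do not decrease volume near $(I,0)$. The original field confines a small ball about $(I,0)$ in an arbitrarily small neighborhood. By Lemma 1 a mollified field does too, and therefore decreases the volume of that ball. This contradiction completes (ii). ∎

### 4.3 Stabilization of a Saddle by Switching

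On pairs $(x,v)\in\mathbb R^3\times\mathbb R^3$, define
$$X(P,B)=\begin{bmatrix}0&I\\-P&-B\end{bmatrix},\qquad L(P)=\begin{bmatrix}I&0\\-P&I\end{bmatrix}.$$
We call $L(P)$ a *kick*. For a set $\mathcal X$ of matrices $X(P,B)$, let $\mathcal G$ consist of the matrices with determinant in $(0,1]$ that are limits of finite products of $e^{tX}$, with $t\ge0$ and $X\in\mathcal X$. This is a semigroup. It contains the transition matrix of every continuous path in the closed convex hull of $\mathcal X$, provided the determinant is at most one.

Suppose the elements of $\mathcal X$ are Jacobians of smooth averaged fields at a common equilibrium. If $\mathcal G$ contains a matrix of spectral radius below one, then some finite product has norm below one. Running the corresponding fields in sequence confines every small ball about the equilibrium. The next lemma supplies such a matrix.

**Lemma 4.** *Let $H$ be an invertible diagonal matrix with a unit eigenvector $e$ for a positive eigenvalue. Let $J\in\{I,H\}$. Assume:*

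*(a) $\mathcal X$ contains $X_0=X(a_0H,b_0I)$ with $b_0>0$;*

*(b) $\mathcal G$ contains $L(P)$ for all $P$ in an open cone of the space $\mathrm{Sym}\cdot J$, and this cone contains $H$;*

*(c) either $J=I$ and all elements of $\mathcal X$ have $P$ symmetric and $B$ scalar, or some element has $B$ nonscalar and $\operatorname{tr}B>0$;*

*(d) for every line $l$, the closures of $\mathcal Gl$ and $\mathcal G^{-1}l$ contain the line $l_e$ spanned by $(0,e)$.*

*Then $\mathcal G$ contains $cI$ for some $0<c<1$.*

**Proof.** Let $\mathcal S=\{(\det g)^{-1/6}g:g\in\mathcal G\}$, and first use the coordinates $(Jx,v)$. The generators of the kicks span all lower-left symmetric blocks $S$. Modulo these, their brackets with $X_0+\frac{b_0}2I$ are the matrices $\operatorname{diag}(JS,-SJ)$.

The matrices $JS$ generate $\mathfrak{gl}(3)$. Indeed, they include the diagonal matrix units, and brackets with these separate the off-diagonal entries. We therefore obtain every $\operatorname{diag}(C,-C^{\mathsf T})$, then the upper-right block $J$, and then all upper-right symmetric blocks. This is $\mathfrak{sp}(6)$.

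In the first case of (c), $\mathcal S\subset G=\mathrm{Sp}(6,\mathbb R)$. In the second, the traceless part of the additional generator lies outside $\mathfrak{sp}(6)$. The quotient $\mathfrak{sl}(6)/\mathfrak{sp}(6)$ is the irreducible module of primitive two-forms, so the algebra generated is that of $G=\mathrm{SL}(6,\mathbb R)$. In both cases $\mathcal S$ has nonempty interior in $G$.

Return to the coordinates $(x,v)$. Put $\Phi=e^{tX_0}$ with $t>0$ small, so that its upper-right block is diagonal and positive. Consider
$$(P_1,P_2)\longmapsto\Phi L(P_2)\Phi L(P_1)\Phi\,(0,e)$$
at $P_1=H$ and $P_2=c_2H$. The $x$-component is a positive multiple of $e$ at both kicks. The final $x$-component is a multiple of $e$ whose coefficient is affine in $c_2$, positive at zero and strictly decreasing. Some $c_2>0$ therefore puts the image on $l_e$.

At this point the map is a submersion. Just after the second kick, variations of $P_2$ give every variation of $v$, and variations of $P_1$ give every variation of $x$. By the implicit function theorem, $\mathcal G$ carries any line near $l_e$ to any other line near $l_e$. By (d), $\mathcal S$ is transitive on lines, and Lemma 2 gives $\mathcal S=G$.

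Choose $g\in\mathcal G$ that is a positive multiple of $\Phi^{-1}$. Then $g\Phi=cI$, and $c<1$ because $\det g\le1$ and $\det\Phi<1$. ∎

## 5 Noise Traps of the Finite-time Stable Pose Estimator

The attitude part of the FTS-PE does not depend on its translational states. With an exact point cloud, it consists of (3) and
$$\dot\omega=-k_ps-k_\omega z(\Psi)-\alpha Dz(s)H(Q)\omega,\qquad \Psi=\omega+\alpha z(s). \tag{7}$$
Here $\beta=2/p-1$ and $\alpha=\alpha_1$ in the notation of Hashkavaei et al. (2026). This field is unbounded near $s=0$ and is not of the form (4), so it needs its own argument. The solutions constructed below stay away from $s=0$.

**Theorem 1.** *Let $k_p,k_\omega,\alpha>0$, $0<\beta<1$ and $k_1>k_2>k_3>0$. The system (3), (7) has a noise trap at each of $Q_1,Q_2,Q_3$, produced by the gyro error $d$ alone.*

**Proof.** We construct a periodic solution whose period map has derivative zero. Fix $i$ and $\epsilon$, and write $H=H_i$. Near $Q_i$ we may use $s$ as a coordinate. Any piecewise smooth path $s(t)\neq0$ is realized by solving (7) and setting
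$$d=Q\big(H(Q)^{-1}\dot s-\omega\big). \tag{8}$$
Monotonicity of $z$ makes the forward solution of (7) unique and continuously dependent on the path. Also,
$$\dot\Psi=-k_ps-k_\omega z(\Psi)+\alpha Dz(s)H(Q)Q^{\mathsf T}d. \tag{9}$$
An *arc* is a solution on a compact interval with $s\ne0$, together with its input. Its derivative is the derivative of the final state with respect to the initial state, with the input held fixed.

*Step 1: two kinds of differentiable arc.* Call an arc *regular* if $\int|\Psi|^{\beta-1}dt<\infty$. By (1), Grönwall's inequality and dominated convergence, its derivative exists and is given by the variational equation.

Call an arc of positive duration *sliding* if $\Psi\equiv0$. By (9), one starts from any point with $\Psi=0$ and small $s\ne0$, with an input of size $O(|s|^{2-\beta})$. A solution at initial distance $\varrho$ from it satisfies
$$|\Delta\dot s|\le C(|\Delta s|+|\Psi|),\qquad \tfrac{d}{dt}|\Psi|\le-k_\omega|\Psi|^\beta+C|\Delta s|.$$
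Thus $\Delta s$ and $\Psi$ are $O(\varrho)$, and $\Psi=O(\varrho^{1/\beta})$ after a time $O(\varrho^{1-\beta})$. Both $\int|\Psi|\,dt$ and the final $\Psi$ are $o(\varrho)$. Up to $o(\varrho)$, the final $\Delta s$ is then a linear function of the initial $\Delta s$. So a sliding arc has a derivative, which annihilates every tangent vector with $\delta s=0$.

*Step 2: returning.* For small $r_0$, we show that any two points of
$$\mathcal R=\{0<|s|\le r_0,\ |\omega|\le r_0^{1+\beta^2}\}$$
are joined by a regular arc with $|d|\le\epsilon$.

Fix a speed $v_0$ with $\|H(Q)^{-1}\|v_0\le\epsilon/2$ near $Q_i$. Move $s$ at this speed radially to the sphere $|s|=r_0$, along the sphere through the six points $\pm r_0e_j$, and radially to its target. Rest at $\pm r_0e_j$ for the time $r_0(T_0\mp\vartheta_j)$, where $\vartheta\in[-T_0,T_0]^3$.

In the variables $s=r_0\tilde s$, $t=r_0\tilde t$ and $\omega=r_0^{1+\beta^2}\tilde\omega$, equation (7) becomes
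$$\tilde\omega'=-k_pr_0^{1-\beta^2}\tilde s-k_\omega z\big(r_0^{1-\beta+\beta^2}\tilde\omega+\alpha z(\tilde s)\big)-\alpha r_0^\beta Dz(\tilde s)H(Q)\tilde\omega.$$
The integral of $|\tilde s|^{\beta-1}$ is bounded uniformly in the endpoints. Therefore, as $r_0\to0$,
$$\tilde\omega_{\rm final}=2k_\omega\alpha^\beta\vartheta+c_*+o(1),$$
where $c_*$ is bounded independently of $T_0$ and the endpoints. Take $T_0$ large and then $r_0$ small. By Brouwer's theorem, $\tilde\omega_{\rm final}$ attains every value in the unit ball.

Along these arcs $\omega=O(r_0^{1+\beta^2})$, so $|d|\le\epsilon$ and $\Psi\neq0$ on the sphere. At a zero of $\Psi$ on a radial leg,
$$\dot\Psi=-k_ps+\alpha Dz(s)\big(\dot s-H(Q)\omega\big)\ne0,$$
because $|\dot s|=v_0$. All zeros are simple, so the arc is regular.

*Step 3: steering a tangent vector.* Let $p_r$ be the point $s=2re_1$, $\omega=-\alpha r^\beta e_1$. For small $r$, we show that each tangent vector at $p_r$ is carried by some regular arc to a vector with $\delta s=0$ at a point with $\Psi=0$.

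Measure $s$ in units of $r$, both $\omega$ and $d$ in units of $r^\beta$, and time in units of $r^{1-\beta}$. The first two terms of (7) acquire the factors $r^{2-2\beta}$ and $r^{(1-\beta)^2}$. Along a prescribed path $s(t)$, the limiting equations at $r=0$ are
$$\begin{aligned}
\dot\omega&=-\alpha Dz(s)H\omega,\qquad \delta\dot s=H\delta\omega,\\
\delta\dot\omega&=-\alpha Dz(s)H\delta\omega-\alpha D^2z(s)[\delta s,H\omega].
\end{aligned}\tag{10}$$

Fix a unit tangent vector. After a short rest at $s=2e_1$ if necessary, we have $\delta s=v\ne0$ and $\omega=\omega_0$ close to $-\alpha e_1$. Put $w=H\omega_0$. The vectors $D^2z(u)[v,w]$, $|u|=1$, span $\mathbb R^3$. Indeed, a vector $c\ne0$ orthogonal to all of them would give the polynomial identity
$$|u|^2\big[(c\cdot v)(w\cdot u)+(c\cdot w)(v\cdot u)+(v\cdot w)(c\cdot u)\big]=(3-\beta)(c\cdot u)(v\cdot u)(w\cdot u).$$
This is impossible because $|u|^2$ is irreducible. Choose unit vectors $u_1,u_2,u_3$ for which the vectors $g_j=-2\alpha HD^2z(u_j)[v,w]$ form a basis.

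For $\vartheta\in[-T_1,T_1]^3$, use the following schedule.

1. Visit the six points $\pm\rho u_j$, resting for the times $\rho^{2-\beta}(T_1\pm\vartheta_j)/\tau$.
2. Return to $2e_1$ and rest for the time $\tau$.
3. Bring $\Psi$ linearly to zero in time $\iota$, by prescribing $s=z^{-1}((\Psi-\omega)/\alpha)$.

The moves in the first two stages take time $\iota$ each and avoid both the origin and the ball $|s-e_1|\le\frac12$.

Let $\iota\to0$, then $\rho\to0$, then $\tau\to0$. In the first limit the moves and the third stage have no effect on the variables in (10). During the six rests, $\int\|Dz(s)\|\,dt=O(\rho/\tau)$. Since $D^2z$ is odd and homogeneous of degree $\beta-2$, the only limiting effect of these rests is to add $\tau^{-1}\sum\vartheta_jg_j$ to $H\delta\omega$. After the second stage, therefore,
$$\delta s_{\rm final}=v+\sum_j\vartheta_jg_j+o(1), \tag{11}$$
uniformly in $\vartheta$. Throughout, $\omega$ stays near $\omega_0$, so $\Psi$ vanishes only at the final instant, and does so linearly.

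Choose $T_1$ so that the affine part of (11) has its zero inside the cube. Fix $\tau,\rho,\iota$ making the error small. For small $r>0$, the same schedule gives regular arcs whose final $\delta s$ is continuous in $\vartheta$ and uniformly close to (11). Here the rescaled input is bounded, and the only singular coefficient, $r^{(1-\beta)^2}Dz(\Psi)$, has integral tending to zero. Brouwer's theorem gives $\delta s_{\rm final}=0$ for some $\vartheta$.

The same schedule serves all nearby tangent vectors. By compactness of the unit sphere, one $r$ serves them all. Decreasing $r$ puts these arcs in the interior of $\mathcal R$ and makes the physical input smaller than $\epsilon$.

*Step 4: closing the loop.* Given a tangent vector at $p_r$, follow the arc of Step 3, a short sliding arc, and an arc of Step 2 back to $p_r$. The derivative of this loop annihilates the vector. Choose each successive loop to annihilate a nonzero vector in the image of the preceding product. After at most six loops the derivative is zero.

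The resulting input confines a small ball about $p_r$ in a thin neighborhood of the loop. This neighborhood avoids $s=0$ and, for small $r_0$, lies within $\epsilon$ of $(Q_i,0)$. Extend the input periodically and mollify it. Lemma 1 gives the trap. ∎

**Remark 1.** Corollary 1 of Hashkavaei et al. (2026) asserts almost global convergence to a set on which $Q$ has a nonnegative diagonal. Its gain condition holds automatically for small enough noise. Place the body at rest at the centroid of the points, with exact translational velocity measurements. The translational part of their Lyapunov function is then nonincreasing, so $\hat{\mathbf b}$ stays bounded and all their noise bounds are met. Each $Q_i$ has two diagonal entries equal to $-1$, so Theorem 1 contradicts that corollary.

## 6 Noise Traps of Homogeneous Finite-time Laws

A standard route to finite-time stability is homogeneity of negative degree (Bhat and Bernstein, 2005). For (4), it means that for some $\beta\in(\frac12,1)$,
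$$F(rs,r^\beta\omega)=r^{2\beta-1}F(s,\omega)\qquad\text{for all }r>0. \tag{12}$$

**Theorem 2.** *Let $k_1>k_2>k_3>0$, and let $F$ be a finite-time stable isotropic law satisfying (12). Then $F$ has noise traps at $Q_1$ and $Q_2$, produced by the gyro error $d$ alone. The same holds for every continuous $\tilde F$ such that $r^{1-2\beta}\tilde F(rs,r^\beta\omega)\to F(s,\omega)$ locally uniformly as $r\to0$.*

**Proof.** Let $H=H_i$ with $i\in\{1,2\}$. By (2), it has a positive eigenvalue, with unit eigenvector $e$. We first study the auxiliary system
$$\dot\xi=v,\qquad \dot v=F(H\xi+\sigma,v+n), \tag{13}$$
with inputs of any size. Its averaged fields have the Jacobians $\mathcal X=\{X(A_\mu H,B_\mu)\}$. The set of pairs $(A_\mu,B_\mu)$ is convex and invariant under orthogonal conjugation. By (12), it is also invariant under $(A,B)\mapsto(\ell^2A,\ell B)$ for $\ell>0$. We verify Lemma 4 with $J=H$. Condition (a) follows from Lemma 3(ii).

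*Kicks.* As $\ell\to\infty$,
$$\exp\big(c\ell^{-2}X(\ell^2AH,\ell B)\big)\to L(cAH).$$
By Lemma 3(i), $F(s,0)=-c_0|s|^{2\beta-2}s$ with $c_0>0$. Concentrate $\mu$ first at $n=0$ and then at $\sigma=\pm u$, where $|u|=1$. This gives $A_\mu\to c_0(I-(2-2\beta)uu^{\mathsf T})$.

The convex cone generated by these matrices is the image of the positive semidefinite cone under the invertible map $\Pi\mapsto(\operatorname{tr}\Pi)I-(2-2\beta)\Pi$. It has $I$ in its interior. Since $L(P)L(P')=L(P+P')$, condition (b) follows.

*Anisotropic damping.* Suppose every $B_\mu$ had scalar symmetric part. Using symmetrized translates of $\mu$, we would find that $F_\mu(s,\cdot)$ is a conformal Killing field on $\mathbb R^3$, and hence a polynomial. By (12) it grows sublinearly, so it would be constant. This contradicts $b_0>0$.

Mixing with the density that gives $(a_0,b_0)$, we obtain a $B_\mu$ with positive trace and nonscalar symmetric part. This proves (c). Now average over the orthogonal stabilizer of an extreme eigenvector of that symmetric part, and conjugate. For every unit vector $u$, this yields pairs with
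$$B=b_1uu^{\mathsf T}+b_2(I-uu^{\mathsf T}),\qquad\operatorname{tr}B>0, \tag{14}$$
both with $b_1<b_2$ and with $b_1>b_2$.

*Steering lines.* If $x\ne0$, large kicks send the line of $(x,v)$ toward that of $(0,Hx)$. It therefore suffices to start from some $(0,v_0)$. Apply $X((c/t)^2AH,(c/t)B)$ on the interval $[t_0,t_0e^{1/c}]$. With $y=x/t$, and with a prime denoting $t\,d/dt$,
$$y'=v-y,\qquad v'=-c^2AHy-cBv.$$
The interval has logarithmic length $1/c$. As $c\to0$, both variables stay bounded and the final $v$ is $e^{-B}v_0+O(c)$. For fixed $c$, the final $x$ tends to zero with $t_0$. So the orbit closure contains the line of $(0,e^{-B}v_0)$.

Iterating with (14) and $b_1<b_2$ reaches the line of $(0,u)$ whenever $u\cdot v_0\neq0$. Two such stages reach $l_e$. For inverses, conjugation by $\operatorname{diag}(I,-I)$ gives the same kicks and replaces $B$ by $-B$, so we use $b_1>b_2$. This proves (d).

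By Lemmas 4 and 1, there are smooth inputs $\sigma,n$, zero near the ends of an interval $[0,T]$, for which (13) confines a ball.

*Reduction to gyro noise.* With $\omega=v+n$, system (13) reads
$$\dot\xi=\omega-n,\qquad\dot\omega=F(H\xi+\sigma,\omega)+\dot n.$$
Choose a continuous $\sigma_1$ with $F(\sigma_1(t),0)=\dot n(t)$, and put $m=\varrho^{2\beta-1}$. By (12), as $\varrho\to0$,
$$(1-m)F(H\xi+\sigma,\omega)+mF(H\xi+\sigma_1/\varrho,\omega)\to F(H\xi+\sigma,\omega)+\dot n$$
locally uniformly. The left side is an average over two values of the first input. Lemma 1 therefore gives a smooth $\sigma_2$, zero near $0$ and $T$, such that
$$\dot\xi=\omega-n,\qquad\dot\omega=F(H\xi+\sigma_2,\omega)$$
confines the ball. Set $x=\xi+H^{-1}\sigma_2$ and $d_0=H^{-1}\dot\sigma_2-n$. Then
$$\dot x=\omega+d_0,\qquad\dot\omega=F(Hx,\omega) \tag{15}$$
confines it as well.

Finally, in (3)–(4) take $N=0$, $n=0$ and $d(t)=r^\beta Q_id_0(r^{\beta-1}t)$. Write $Q=Q_i\exp(rx^\times)$, and measure $\omega$ and time in units of $r^\beta$ and $r^{1-\beta}$. As $r\to0$, the rescaled field converges locally uniformly to (15), for either $F$ or $\tilde F$. The noise amplitude and the physical size of the confining region tend to zero. Lemma 1 gives the trap. ∎

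## 7 Robust Finite-time Stable Pose Estimation

### 7.1 Robustness Criterion

By Theorem 2, a robust finite-time isotropic law cannot satisfy (12). We use a gain that grows only logarithmically. It is defined implicitly, in the manner of Polyakov et al. (2015).

Fix $\nu>0$. If $|s|^2+|\omega|^2\ge e^{-2/\nu}$, put $\ell=1$. Otherwise, for $(s,\omega)\ne0$, let $\ell>1$ be the unique solution of
$$\ell^2|s|^2+|\omega|^2=e^{-2\sqrt\ell/\nu}.$$
Define
$$F(s,\omega)=-\ell^2s-\ell\omega,\qquad F(0,0)=0. \tag{16}$$

**Theorem 3.** *Let $k_1>k_2>k_3>0$. For the system (3)–(4) with noise $(N,d,n)$, a finite-time stable and almost globally robust isotropic law exists if and only if*
$$k_1<k_2+2k_3. \tag{17}$$
*More precisely:*

*(i) If (17) fails, every finite-time stable isotropic law has a noise trap at $Q_1$, produced by $N$ and $n$.*

*(ii) If (17) holds and $\nu$ is small enough, the law (16) has both properties. Without noise, all solutions from almost every initial state reach $(I,0)$ in finite time.*

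**Proof of (i).** Fix $\epsilon>0$ and write $Q=Q_1\exp(x^\times)$. For symmetric $\Sigma$ within $\epsilon$ of $KQ_1$, take
$$N=(\Sigma+\tfrac12\sigma^\times)Q_1-K.$$
Then $s^m=c(x)+C(x)\sigma$, where $c$ and $C$ are smooth, $C(0)=I$, and $c(x)=\mathcal H(\Sigma)x+O(|x|^2)$.

Average over $(\sigma,n)$ with an invariant density $\mu$ supported in the $\epsilon$-ball. By a change of variables, $\int F(c+C\sigma,\omega+n)\mu$ is smooth in $(c,C,\omega)$ for invertible $C$. By oddness it vanishes whenever $c=\omega=0$. The averaged fields therefore have an equilibrium at $(Q_1,0)$, with Jacobians
$$\mathcal X=\{X(aH',bI):\ (a,b)\in\mathcal J_\epsilon,\ H'\in\mathcal U\},$$
where $\mathcal U$ is an open neighborhood of $H_1$ in $\mathrm{Sym}$. All the noise used is $O(\epsilon)$. It suffices to find an element of $\mathcal G$ with spectral radius below one.

Put $H=H_1+\eta I$, with $\eta>0$ so small that $H$ is invertible and $H,\,H\pm\eta I\in\mathcal U$. Since (17) fails, the positive eigenvalue $k_1-k_3+\eta$ of $H$ exceeds the other two in modulus. Its eigenvector is $e_2$. By Lemma 3(iii), there are three cases.

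*Case 1: $\theta$ is nowhere finite.* No linear functional with a positive coefficient of $a$ is bounded above on $\mathcal J_\epsilon$. By convex separation, $(a_0+t,b_0)\in\overline{\mathcal J_\epsilon}$ for all $t\ge0$. Using this pair for the time $c/t$ and letting $t\to\infty$ shows that
$$L(cH')\in\mathcal G\qquad\text{for all }c>0,\ H'\in\mathcal U. \tag{18}$$

In the other two cases $\theta$ is finite at exactly one point $w_0$. Every linear functional bounded above on $\mathcal J_\epsilon$ is then a multiple of $a-w_0b$. Otherwise, adding a small positive multiple of it to $a-w_0b$ would give a second such point. Hence $\overline{\mathcal J_\epsilon}$ is invariant under translation by $t(w_0,1)$ for all real $t$.

*Case 2: $w_0\ne0$.* The closed convex hull of $\mathcal X$ contains the mean of the two matrices $X\big((a_0\pm w_0t)(H\pm\eta I),(b_0\pm t)I\big)$. This mean is $X(a_0H+w_0t\eta I,b_0I)$, which is Hurwitz for large $w_0t$. This case is finished.

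*Case 3: $w_0=0$.* Now $b$ can be varied freely, so each $D_\kappa=\operatorname{diag}(I,\kappa I)$, $\kappa>0$, is a limit of the exponentials defining $\mathcal G$. Take $(a,b)\in\mathcal J_\epsilon$ with $a>0$. As $\kappa\to\infty$,
$$D_\kappa\exp\!\big(c\kappa^{-1}X(aH',bI)\big)D_{1/\kappa}\to L(caH').$$
Thus (18) holds again.

In Cases 1 and 3, conditions (a)–(c) of Lemma 4 hold with $J=I$. For (d), large kicks first send any line toward the plane $x=0$. Applying $L(cH')e^{tX_0}$, with $c\to\infty$ and then $t\to0$, sends the line of $(0,v)$ toward that of $(0,H'v)$. Choose $H'$ so that $e_2\cdot H'v\ne0$, and then iterate with $H$. The lines converge to $l_{e_2}$. The same argument applies to the inverse matrices. Lemma 4 completes the proof. ∎

**Proof of (ii).** Where $\ell>1$, put $\rho=e^{-\sqrt\ell/\nu}$. Then $\ell|s|\le\rho$ and $|\omega|\le\rho$. So $F$ is continuous, and $F+s+\omega\to0$ uniformly as $\nu\to0$. Implicit differentiation gives
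$$|\mathrm d\log\ell|\le\frac{2\nu}{\rho\sqrt\ell}\,\big(\ell|\mathrm ds|+|\mathrm d\omega|\big). \tag{19}$$
Hence $F$ is locally Lipschitz and piecewise smooth away from zero, with
$$\|\partial_sF+\ell^2I\|\le6\nu\ell^{3/2},\qquad\|\partial_\omega F+\ell I\|\le6\nu\ell^{1/2}. \tag{20}$$
At a point $\chi=(s,\omega)\ne0$ we have $\ell\le1+\nu^2\log^2|\chi|$. Integrating along segments gives, on bounded sets,
$$|F(\chi')-F(\chi)|\le C|\chi|^{-1/2}|\chi'-\chi|. \tag{21}$$

Let $\mathcal W_i$ be the closed $\eta$-ball about $(Q_i,0)$ in the coordinates $(x,\omega)$, where $Q=Q_i\exp(x^\times)$. We choose $\eta$ small depending on $K$, then $\delta\ll\eta$, and then $\nu\le\eta$ such that $|F+s+\omega|\le\delta$. The noise is bounded by $\delta$ throughout.

*Step 1: every solution eventually stays in one $\mathcal W_i$.* Since $\dot\omega=-\omega+O(1)$, all large sets $\{|\omega|\le C\}$ are compact and forward invariant. For small fixed $c>0$, the function $V=U+\frac12|\omega|^2+c\,s\cdot\omega$ is nonnegative and satisfies
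$$\dot V\le-c'|(s,\omega)|^2+O(\delta)\,|(s,\omega)|.$$
Thus $V$ decreases at a definite rate outside four neighborhoods of the equilibria, each of diameter $O(\delta)$. Call these the *cores*. Take them large enough that the measured pair $\chi=(s^m,\omega+n)$ satisfies $|\chi|\ge\delta$ outside them. Every solution visits a core at arbitrarily late times.

Passing from the $i$th core to the boundary of $\mathcal W_i$ lowers $V$ by an amount bounded below independently of $\delta$. This brings $V$ below a fixed level that is less than $V(Q_i,0)$ and differs from the values at all four equilibria. For small $\delta$ that level set misses the cores, so $V$ cannot cross it again. The solution therefore never returns to the $i$th core. This proves the claim. Since $V\ge0$, it also shows that a solution visiting the core at $I$ never leaves $\mathcal W_0$.

*Step 2: behavior in $\mathcal W_0$.* Without noise, put $\zeta=(\ell s,\omega)$. By (19),
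$$\dot\zeta=\ell\left(\begin{bmatrix}0&H_0\\-I&-I\end{bmatrix}+O(\eta)\right)\zeta.$$
The constant matrix is Hurwitz. So a quadratic form $V_0\ge|\zeta|^2$ satisfies $\dot V_0\le-c\ell V_0$ for some $c>0$. Also $\ell\ge\nu^2\log^2|\zeta|$ in $\mathcal W_0$. Hence $\Lambda=-\log V_0\ge1$ satisfies $\dot\Lambda\ge c\nu^2\Lambda^2/4$, and $V_0$ reaches zero within the time $4/(c\nu^2\Lambda(0))$. This proves finite-time stability.

Given a neighborhood $\mathcal N$ of $(I,0)$, any solution that remains in $\mathcal W_0$ under small enough noise eventually remains in $\mathcal N$. Otherwise, the Arzelà–Ascoli theorem would give a noise-free solution in $\mathcal W_0$ that has not reached $(I,0)$ after the time $4/(c\nu^2)$.

*Step 3: an expanding cone at each half-turn.* Fix $i\ne0$, and let $-h$ be the $i$th diagonal entry of $H_i$. By (2) and (17), the other two entries have modulus at most $\gamma h$ for some $\gamma<1$. This is the only use of (17).

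Take two solutions in $\mathcal W_i$ under the same noise. Let $a$, $b$ and $g$ be the means of $\ell^2$, $\ell$ and $\ell^{1/2}$ over the segment joining their measured pairs. Then $1\le g\le b\le a$ and $g\le a^{1/4}$. By (20), their difference satisfies
$$\begin{aligned}
\Delta\dot x&=\Delta\omega+O(\eta)(|\Delta x|+|\Delta\omega|),\\
\Delta\dot\omega&=-aH_i\Delta x-b\Delta\omega+O(\eta)(a|\Delta x|+g|\Delta\omega|).
\end{aligned}$$
With $\perp$ denoting the part orthogonal to $e_i$, define
$$\xi=e_i\cdot\Delta x,\qquad m=\frac{e_i\cdot\Delta\omega}{\xi},\qquad Y=\frac{|\Delta x_\perp|}{\xi},\qquad Z=\frac{|\Delta\omega_\perp|}{m\xi}.$$
Put $m_0=\min(1,h/8)$ and $\kappa=(1+\gamma)/2$. Consider the region $\xi>0$, $m>m_0/2$, $Y<1+\eta$, $Z<(1+\kappa)/2$. There, for almost every time and with constants depending only on $K$,
$$\begin{aligned}
\dot\xi&=(1+O(\eta))\,m\xi,\\
\dot m&=a(h+O(\eta))-(b+O(\eta g))m-(1+O(\eta))m^2,\\
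\dot Y&\le m(Z-Y+O(\eta)),\\
\dot Z&\le\frac{ah}{m}(\gamma-Z+O(\eta))+O(\eta g).
\end{aligned}$$
It follows that $\dot m>0$ when $m\le m_0$, and $\dot Y<0$ when $Y\ge1$. Also $\dot m\le2ha-m^2/2$, which gives
$$\tfrac d{dt}m^{-2/3}\ge\tfrac13m^{1/3}-Ca/m.$$
Young's inequality gives $g\le a^{1/4}\le a/m+m^{1/3}$. Thus, when $Z\ge\kappa$,
$$\frac d{dt}\Big(Z-\sqrt\eta\,m^{-2/3}\Big)\le-\Big(\frac{h(1-\gamma)}2-C\sqrt\eta\Big)\frac am-\Big(\frac{\sqrt\eta}3-C\eta\Big)m^{1/3}<0.$$
The cone
$$\xi>0,\qquad m\ge m_0,\qquad Y\le1,\qquad Z\le\kappa+\sqrt\eta\,m^{-2/3}$$
lies inside the region and is therefore forward invariant. It contains $u_i=(e_i,m_0e_i)$. If two solutions differ at time $t_0$ by a positive multiple of $u_i$, then
$$\xi(t)\ge e^{m_0(t-t_0)/2}\,\xi(t_0) \tag{22}$$
for as long as both remain in $\mathcal W_i$.

*Step 4: the exceptional set is null.* Fix the noise and a compact invariant set from Step 1. At any given time, consider the states from which some solution stays in $\mathcal W_i$ forever, where $i\ne0$. They form a compact set. By (22), it meets each line parallel to $u_i$ at most once, so it is null.

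It remains to carry this null set back to time zero. Solutions may merge, so we use Lipschitz estimates on subsets, in the spirit of Crippa and De Lellis (2008). Call a solution *tame* on an interval if $\int|\chi(t)|^{-1/2}dt<\infty$ there. By (21) and Grönwall's inequality, a tame solution is the only solution with its initial value. Moreover, among solutions for which this integral is at most a given integer, the initial value is a Lipschitz function of the final value. Hence tame solutions that end in a null set start in a null set.

Choose $\tau>0$ so small that, on every interval of length $\tau$, a solution visiting the $i$th core starts in the half-size ball $\frac12\mathcal W_i$, and all solutions from that ball stay in $\mathcal W_i$. Fix such an interval and $i\ne0$. The set of solutions from $\frac12\mathcal W_i$ is compact, so we can select one for each initial state $p$ in a Borel manner. Let $\chi_p(t)$ be its measured pair.

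On a line parallel to $u_i$, inequality (22) gives $|\chi_p(t)-\chi_{p'}(t)|\ge c|p-p'|$. The integral of $|\chi_p(t)|^{-1/2}$ along the line is therefore bounded, uniformly in $t$ and the line. By Tonelli's theorem, the solution from almost every $p\in\frac12\mathcal W_i$ is tame, and hence unique. Solutions that avoid all cores are tame as well.

A solution that stays in $\mathcal W_i$ from time $k\tau$ onward never visits the core at $I$. The values of all such solutions at time $k\tau$ form a null set. By the preceding paragraphs, so do their values at $(k-1)\tau$, and inductively at time zero. Take the union over $k$, over $i\neq0$, and over countably many compact invariant sets exhausting the state space. Outside this null set, every solution eventually remains in $\mathcal W_0$. Step 2 completes the proof. ∎

### 7.2 Position Estimation

The law (16) extends to a full pose estimator. Let $y=\bar q-\hat R\bar{\mathbf a}-\hat{\mathbf b}$, which is measured as $y^m=y-\hat R\bar\wp$. Keep the pose kinematics of the FTS-PE, with translational correction $\upsilon$ and translational velocity measurement error $\delta_v$. Then
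$$\dot y=\upsilon+\omega^\times(\bar q-y)-\hat R(\delta_v+\delta_\Omega^\times\bar{\mathbf a}).$$
Choose $\upsilon=-\omega^\times\bar q-y^m-z(y^m)$, with any $\beta\in(0,1)$. Since $z$ is $\beta$-Hölder,
$$\tfrac d{dt}|y|\le-|y|-|y|^\beta+|\bar\wp|+C|\bar\wp|^\beta+|\delta_v|+|\bar{\mathbf a}||\delta_\Omega|.$$
Without noise, $y$ reaches zero in finite time from every state. If $\bar{\mathbf a}$ stays bounded, $y$ is eventually small under small noise. Since $\mathbf b-\hat{\mathbf b}=y+(\hat R-R)\bar{\mathbf a}$, the convergence and robustness conclusions of Theorem 3(ii) hold for the whole pose whenever the observed points stay at bounded range.

## 8 Conclusion

The singular gains that produce finite-time convergence can let arbitrarily small noise hold an open set of estimates at a wrong attitude. Gyro noise alone does this to the FTS-PE and to every isotropic homogeneous finite-time law of second order. Under the full noise model (3)–(4), finite-time stability and almost global robustness are compatible for isotropic laws exactly when $k_1<k_2+2k_3$. A point cloud estimator is free to choose $K$, so the condition can always be met, for example by $K=\operatorname{diag}(3,2,1)$.

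The trap theorems are existence results. They give no lower bound on the size of the trapped set and make no claim about random noise. They do not cover general componentwise, matrix-gain or hybrid laws, or laws that use the value of Wahba's cost to switch off their fractional powers near the half-turns. Whether the rate error $n$ can be dispensed with in Theorem 3(i) is left open.
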